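\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{Continuum Limits of Delta-Nabla\\ Optimal Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the limits of delta-nabla control systems on a bounded interval as the graininess of the time scale tends to zero. The control set is compact, the data are continuous and Lipschitz in the state, and the integrands may involve the control at both ends of a gap. The trajectory sets of all such systems converge if and only if the length-weighted statistics of the ratios of consecutive gaps, localized in time, converge. Convergence of the values of quadratic problems already forces this. The limit is a differential inclusion whose Hamiltonian is given by a cell formula. The possible limits correspond one-to-one to measurable families of probability laws satisfying a single identity. As an application, all systems in which each integrand involves one value of the control have the classical limit exactly when $\sum_t|\mu(t)-\nu(t)|\to0$.
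\end{abstract}


\section{INTRODUCTION}

Models in economics and engineering often combine quantities recorded at the start of a period with quantities recorded at its end, and the periods need not be of equal length. The calculus on time scales [\citet{Hilger}] has an integral for each convention. Variational and control problems have been studied with the delta integral [\citet{Bohner}], [\citet{BT}] and with the nabla integral [\citet{ABL}], [\citet{MT}]. In [\citet{GMT}] both integrals enter one problem, and optimality conditions are proved for isoperimetric and bi-objective problems of this mixed type.

Those results concern a fixed time scale. A theory that unifies discrete and continuous time should also say what happens when the time scale is refined. For a delta system $x^\Delta=f(t,x,u)$ this is the question of convergence of Euler's scheme, and the limit is the relaxed continuous system -- see [\citet{DF}], [\citet{Grammel}], [\citet{Sandberg}]. For delta-nabla problems this answer is false. Consider
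\[
\text{minimize }\int_0^1u(t)^2\,\nabla t,\qquad x^\Delta=u\in[0,2],\quad x(0)=0,\quad x(1)=1 .
\]
On $[0,1]$ the minimum is $1$. Now let the gaps have lengths $\delta,2\delta,\dots,\delta,2\delta$. Put $u=4/3$ at the left end of each long gap and $u=1/3$ elsewhere. This control is admissible and costs $2/3$, however small $\delta$ is.

In this paper we find all the continuum limits of the systems
\begin{equation}
\label{eq:sys}
x(t)=\alpha+\int_a^t f_\Delta\left(s,x^\sigma,u,u^\sigma\right)\Delta s
+\int_a^t f_\nabla\left(s,x^\rho,u^\rho,u\right)\nabla s .
\end{equation}
Costs and isoperimetric integrals are counted among the components of $x$. The control takes values in a compact set, and the data are continuous and Lipschitz in $x$. The time scales $\T_n$ are arbitrary closed sets with endpoints $a$ and $b$ whose graininess tends to zero uniformly. To each of them we attach a \emph{profile measure}, which records the relative lengths of the gaps around a randomly chosen instant. We prove the following.
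\begin{itemize}
\item If the profile measures converge, then the trajectory sets of every system \eqref{eq:sys} converge to the solution set of a differential inclusion, which we identify (Theorem~\ref{thm:suff}).
\item The condition is also necessary. It follows from convergence of the optimal values of quadratic delta-nabla problems, and these values determine the limit measure (Theorem~\ref{thm:main}).
\item The limit measures are characterized by one identity, which expresses the passage from a delta to a nabla integral (Theorem~\ref{thm:real}).
\end{itemize}
Section~\ref{sec:appl} gives exact criteria for the classical limit, and necessary and sufficient conditions for weak Pareto optimality in limit problems that are affine in the state and have a free right endpoint. We do not treat unbounded controls, and endpoint constraints are passed to the limit with a vanishing tolerance (Remark~\ref{rem:constr}).

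The closest convergence results known to us concern energies on stochastic lattices [\citet{ACG}], where stationarity and two-sided bounds on the spacing are assumed. We assume neither, and we also prove the converse and describe all limits. Several ideas come from other fields. Profile measures are a weighted form of the local limits of [\citet{BS}]. Our identity is a mass transport principle [\citet{AL}], and it has the form of the time-change formula for spectral tail processes [\citet{BaSe}]. Realization theorems for such processes are in [\citet{Janssen}] and [\citet{PS}]. That optimal values can characterize convergence is known for dense graphs [\citet{BCLSV}]. Our correctors are relatives of the effective potentials of [\citet{CG}], and we use the extremal aiming rule of [\citet{KS}].


\section{PRELIMINARIES}

For the calculus on time scales see [\citet{BP}]. Unless stated otherwise, a time scale is a closed set $\T\subset[a,b]$ containing $a$ and $b$, where $a<b$. We write $\mu(t)=\sigma(t)-t$ and $\nu(t)=t-\rho(t)$, with $\sigma(b)=b$ and $\rho(a)=a$. We put $\|\T\|=\sup\mu$ and denote the Lebesgue measure of a set $A$ by $|A|$. The components of $[a,b]\setminus\T$ are the \emph{gaps}. For functions, $\|\cdot\|$ is the supremum norm.

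The delta integral is taken against Lebesgue measure on $\T$ plus the point masses $\mu(t)$ [\citet{CV}]. For the nabla integral the masses are $\nu(t)$. For $s\in[a,b]$ let
\[
s_-=\max(\T\cap[a,s]),\qquad s_+=\min(\T\cap[s,b]).
\]
Then, for bounded Borel $g$ and $t\in\T$,
\begin{equation}
\label{eq:int}
\int_a^t g(s,\sigma(s))\,\Delta s=\int_a^t g(\rho(s),s)\,\nabla s=\int_a^t g(s_-,s_+)\,ds .
\end{equation}

\begin{definition}
\label{def:sys}
A \emph{system} consists of a point $\alpha\in\R^d$, a nonempty compact metric space $U$, and continuous maps $f_\Delta,f_\nabla:[a,b]\times\R^d\times U\times U\to\R^d$ that are Lipschitz in the second variable with a constant $\Lambda>0$. We put $f=f_\Delta+f_\nabla$. A \emph{control} is a Borel map $u:\T\to U$. A \emph{trajectory} is a continuous solution of \eqref{eq:sys} on $\T$, extended affinely across the gaps. The set of trajectories is $X(\T)\subset C([a,b],\R^d)$.
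\end{definition}

Convergence of sets always refers to the Hausdorff distance.

\begin{lemma}
\label{lem:exist}
If $\|\T\|\le1/(10\Lambda)$, each control has exactly one trajectory. The trajectories are bounded and Lipschitz uniformly in $u$ and $\T$, and
\begin{equation}
\label{eq:approx}
\dot x(s)=f\left(s,x(s),u(s_-),u(s_+)\right)+o(1)\quad\text{a.e.},
\end{equation}
uniformly in $s$ and $u$ as $\|\T\|\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:int}, trajectories are the fixed points of the map that sends $x$ to
\[
\alpha+\int_a^{\,\cdot}\big[f_\Delta(s_-,x(s_+),u(s_-),u(s_+))+f_\nabla(s_+,x(s_-),u(s_-),u(s_+))\big]ds .
\]
In the norm $\sup_t e^{-6\Lambda(t-a)}|x(t)|$ its Lipschitz constant is at most $(e^{6\Lambda\|\T\|}+1)/6\le1/2$. This gives existence, uniqueness and a uniform bound for $x$, and hence for $\dot x$. Uniform continuity of the data on compact sets gives \eqref{eq:approx}.
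\end{proof}

\begin{remark}
\label{rem:embed}
The functionals of [\citet{GMT}] have the form
\[
\gamma_1\int_a^bL_\Delta(t,y^\sigma,y^\Delta)\,\Delta t+\gamma_2\int_a^bL_\nabla(t,y^\rho,y^\nabla)\,\nabla t .
\]
Write $y=(z,\xi)$, where the derivatives of $\xi$ do not occur. Either part may be absent. Take $u=(\xi,v)$ with $v=z^\Delta$ as the control, so that $z^\nabla=v^\rho$ nabla-almost everywhere. Take $z$ and the running integrals as the state. If $u$ is confined to a compact set, then $z$ is bounded. After a cut-off in $z$, smooth Lagrangians therefore give a system in the sense of Definition~\ref{def:sys}.
\end{remark}


\section{MAIN RESULTS}

\subsection{LIMITS OF TIME SCALES}

Two gaps are \emph{adjacent} if they have a common endpoint. A \emph{chain} is a maximal sequence of successively adjacent gaps. It may be finite or infinite.

\begin{definition}
A \emph{profile} is either the zero sequence $\zero$, or a sequence $h\in[0,\infty)^{\Z}$ with $h_0=1$ whose support is an interval of integers. The set of profiles is $\Omega$. The profile $h^\T(s)$ of $\T$ at $s\in[a,b]$ is $\zero$ if $s\in\T$. If $s$ lies in a gap $J_0$, we number the gaps $J_j$ of its chain from left to right and put $h^\T_j(s)=|J_j|/|J_0|$, with value $0$ when $J_j$ does not exist.
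\end{definition}

Let $r_j(h)=h_j/h_{j-1}$ if $h_{j-1}h_j>0$, and $r_j(h)=0$ otherwise. A \emph{cylinder function} is a function
\begin{equation}
\label{eq:cyl}
F(h)=h_0\,\chi\left(r_{i+1}(h),\dots,r_j(h)\right),\qquad i\le0\le j,
\end{equation}
where $\chi\in C_c((0,\infty)^{j-i})$ is extended by zero. For $i=j=0$, $\chi$ is a constant. We give $\Omega$ the coarsest topology in which these functions are continuous. They separate points, and countably many of them generate the topology, so $\Omega$ is metrizable. The point $\zero$ is isolated.

A sequence $h^n$ converges to $h\ne\zero$ provided that
\begin{equation}
\label{eq:conv}
\begin{gathered}
h^n_j\to h_j\quad\text{on the support of }h,\\
\min\{h^n_j,1/h^n_j\}\to0\quad\text{at the indices just outside that support.}
\end{gathered}
\end{equation}
Every sequence of nonzero profiles has a subsequence satisfying \eqref{eq:conv} for some $h$. Indeed, make all coordinates converge in $[0,\infty]$, and keep the largest interval around $0$ on which the limits are finite and positive. Hence $\Omega$ is compact, and \eqref{eq:conv} is also necessary for convergence. Products of cylinder functions are cylinder functions. By the Stone--Weierstrass theorem, these functions and the constants span a dense subspace of $C(\Omega)$.

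When $h_k>0$ we define $S^kh$ by $(S^kh)_j=h_{j+k}/h_k$. By \eqref{eq:conv}, $S=S^1$ is a homeomorphism between the open sets $\Omega_+=\{h_1>0\}$ and $\Omega_-=\{h_{-1}>0\}$. For $\psi\in C_c(\Omega_-)$ put
\[
S^*\psi(h)=h_1\,\psi(Sh),\qquad h\in\Omega_+ .
\]
Extended by zero, both $\psi$ and $S^*\psi$ are continuous on $\Omega$.

\begin{definition}
An \emph{invariant law} is a Borel probability $P$ on $\Omega$ such that
\begin{equation}
\label{eq:inv}
\int S^*\psi\,dP=\int\psi\,dP\qquad\text{for all }\psi\in C_c(\Omega_-).
\end{equation}
An \emph{invariant family} is a Borel family $(P_t)_{t\in[a,b]}$ of invariant laws, taken up to null sets of $t$. The \emph{profile measure} $\pi_\T$ is the image of Lebesgue measure on $[a,b]$ under $s\mapsto(s,h^\T(s))$. We write $\T_n\to(P_t)$ if $\|\T_n\|\to0$ and $\pi_{\T_n}\to dt\otimes P_t$ weakly on $[a,b]\times\Omega$.
\end{definition}

Let $P_\T$ be the law of $h^\T(s)$ for $s$ uniform in $[a,b]$. It is unchanged by increasing affine maps of $\T$. For bounded Borel $\eta$, let $\eta_J$ denote the mean of $\eta$ over $J$. Directly from the definitions,
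\begin{equation}
\label{eq:tele}
\int_a^b\eta(s)\,(\psi-S^*\psi)(h^\T(s))\,ds=\sum_{(J,J')}|J'|\,\psi(h^\T(J'))\,(\eta_{J'}-\eta_J),
\end{equation}
where the sum runs over adjacent gaps with $J$ to the left of $J'$. Taking $\eta=1$ shows that $P_\T$ is invariant.

Identity \eqref{eq:inv} is an equality of two Radon measures on $\Omega_-$, so it extends to nonnegative Borel functions. More generally, for $k\in\Z$ and Borel $F\ge0$,
\begin{equation}
\label{eq:invk}
\int_{\{h_k>0\}}h_k\,F(S^kh)\,dP=\int_{\{h_{-k}>0\}}F\,dP .
\end{equation}
For $k>0$ this follows by induction from $h_{k+1}=h_1(Sh)_k$. The case $-k$ follows by applying the case $k$ to the function $h_{-k}F(S^{-k}h)$.

\begin{lemma}
\label{lem:dense}
Every invariant law $P$ is a weak limit of laws $P_\T$. If $P(\{\zero\})=0$, the time scales can be taken finite.
\end{lemma}

\begin{proof}
To \emph{join} finitely many time scales, we place them one after another, separated by new gaps of length $\delta$, and map the result affinely onto $[a,b]$. As $\delta\to0$ the new gaps have vanishing total length. By \eqref{eq:conv}, the profile of each old gap tends to the profile it had in its own piece. Hence the closure $\mathcal C$ of $\{P_\T:\T\text{ finite}\}$ is convex. Being closed and convex, it contains all mixtures of its elements.

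Suppose that $P(\{\zero\})=0$. Fix $R\ge1$, and let $W$ range over the $R$ intervals of $R$ integers that contain $0$. Let $h^W$ equal $h$ on $W$ and $0$ elsewhere, and put $|h|_W=\sum_{j\in W}h_j$. The finite time scale whose gaps are proportional to the nonzero terms of $h^W$ has law $\sum_{k\in W}(h_k/|h|_W)\,\delta_{S^k(h^W)}$. Thus $\mathcal C$ contains the law $P^R$ given by
\[
\int F\,dP^R=\frac1R\sum_W\sum_{k\in W}\int_{\{h_k>0\}}\frac{h_k}{|h|_W}\,F\big(S^k(h^W)\big)\,dP .
\]
With $g=S^kh$ and $W'=W-k$, the integrand equals $h_k\,g_{-k}F(g^{W'})/|g|_{W'}$. By \eqref{eq:invk} its integral is $\int h_{-k}F(h^{W'})/|h|_{W'}\,dP$. The map $(W,k)\mapsto(W',-k)$ permutes the indices of summation. Summing over $-k\in W'$, we obtain
\[
\int F\,dP^R=\frac1R\sum_W\int F(h^W)\,dP .
\]
For $F$ as in \eqref{eq:cyl} we have $F(h^W)=F(h)$ for all but at most $j-i$ of the intervals $W$. Hence $P^R\to P$, and $P\in\mathcal C$.

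If $\lambda=P(\{\zero\})\in(0,1)$, then $P$ conditioned on $\Omega\setminus\{\zero\}$ is invariant. We approximate it by finite time scales and append an interval of relative length $\lambda$. Finally, $\delta_\zero=P_{[a,b]}$.
\end{proof}

\begin{theorem}[The possible limits]
\label{thm:real}
Every sequence of time scales with $\|\T_n\|\to0$ has a subsequence that converges to an invariant family. Every invariant family $(P_t)$ is the limit of some sequence of time scales. These can be taken finite if and only if $P_t(\{\zero\})=0$ for almost all $t$.
\end{theorem}

\begin{proof}
By compactness, a subsequence of $\pi_{\T_n}$ converges weakly. The first marginal of the limit is Lebesgue measure, so the limit has the form $dt\otimes P_t$. For continuous $\eta$, the right side of \eqref{eq:tele} tends to zero as $\|\T\|\to0$. Hence each $\psi$ satisfies \eqref{eq:inv} with $P=P_t$ for almost all $t$. It suffices to test countably many $\psi$, dense among the functions supported in each set of a compact exhaustion of $\Omega_-$. So almost every $P_t$ is invariant.

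Conversely, let $(P_t)$ be given, and divide $[a,b]$ into $n$ equal intervals $I$. The mean of $P_t$ over $I$ is invariant. By Lemma~\ref{lem:dense} it is within $1/n$, in a fixed metric for weak convergence, of the law of a time scale $\T^I$ with the endpoints of $I$. Testing with continuous products $\eta(t)F(h)$ shows that $\sum_I\pi_{\T^I}\to dt\otimes P_t$. Let $\T_n$ be obtained by joining the $\T^I$, with $\delta<1/n$ so small that $\pi_{\T_n}$ is within $1/n$ of this sum. Then $\T_n\to(P_t)$.

If $P_t(\{\zero\})=0$ almost everywhere, all the pieces can be taken finite. This condition is necessary because $\{\zero\}$ is open and closed.
\end{proof}


\subsection{LIMITS OF DELTA-NABLA CONTROL SYSTEMS}

For $\varphi\in C(U\times U)$ and an interval $I\subset[a,b]$ let
\[
E_\T(\varphi,I)=\sup_u\int_I\varphi\left(u(s_-),u(s_+)\right)ds,\qquad E_\T(\varphi)=E_\T(\varphi,[a,b]).
\]
A \emph{corrector} is a function $\psi\in C_c(\Omega_-\times U)$, extended by zero. The operator $S^*$ acts on its first variable. Define $\Gamma_{\varphi,\psi}\in C(\Omega)$ by $\Gamma_{\varphi,\psi}(\zero)=\max_u\varphi(u,u)$ and
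\[
\Gamma_{\varphi,\psi}(h)=\max_{u,w\in U}\big[\varphi(u,w)+\psi(h,u)-S^*\psi(h,w)\big],\qquad h\neq\zero .
\]

\begin{definition}
The \emph{effective Hamiltonian} of an invariant law $P$ is
\begin{equation}
\label{eq:cell}
H(P,\varphi)=\inf_\psi\int\Gamma_{\varphi,\psi}\,dP,
\end{equation}
where the infimum is over all correctors.
\end{definition}

We have
\begin{equation}
\label{eq:bounds}
\max_u\varphi(u,u)\le H(P,\varphi)\le\max_{u,w}\varphi(u,w).
\end{equation}
For the lower bound, fix $u=w$ and use \eqref{eq:inv}. For the upper bound, take $\psi=0$. It is immediate from \eqref{eq:cell} that $H(P,\cdot)$ is sublinear and $1$-Lipschitz, and commutes with the addition of constants.

The main step is to show that a single corrector is almost optimal for all time scales at once.

\begin{lemma}[A universal corrector]
\label{lem:corr}
Let $\varphi\in C(U\times U)$.
\begin{enumerate}
\item[(i)] For all $\T$ and all correctors $\psi$, $E_\T(\varphi)\le\int_a^b\Gamma_{\varphi,\psi}(h^\T(s))\,ds$.
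\item[(ii)] For each $\varepsilon\in(0,1)$ there is a corrector $\psi_\varepsilon$ such that, for all $\T$,
\[
\int_a^b\Gamma_{\varphi,\psi_\varepsilon}(h^\T(s))\,ds\le E_\T(\varphi)+4\varepsilon\|\varphi\|(b-a).
\]
\item[(iii)] For this corrector, all $\T$ and all intervals $I\subset[a,b]$,
\[
\Big|E_\T(\varphi,I)-\int_I\Gamma_{\varphi,\psi_\varepsilon}(h^\T(s))\,ds\Big|\le4\varepsilon\|\varphi\|(b-a)+4\|\psi_\varepsilon\|\,\|\T\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a control $u$ put
\begin{align*}
B_u(s)&=\psi(h^\T(s),u(s_-))-S^*\psi(h^\T(s),u(s_+)),\\
D_u(s)&=\Gamma_{\varphi,\psi}(h^\T(s))-\varphi(u(s_-),u(s_+))-B_u(s).
\end{align*}
Then $D_u\ge0$. Formula \eqref{eq:tele} holds for $\int\eta B_u$, with the second argument of $\psi$ equal to the value of $u$ at the common endpoint of $J$ and $J'$. Hence $\int_a^bB_u=0$, which proves (i).

(ii) Choose $\kappa\in C_c((0,\infty))$ with $0\le\kappa\le1-\varepsilon$ and $\kappa=1-\varepsilon$ on $[\varepsilon,1/\varepsilon]$, and put $\kappa(0)=0$. At each common endpoint $t$ of two gaps, independently, cut the chain with probability $1-\kappa(\mu(t)/\nu(t))$. Almost surely all chains break into finite \emph{blocks}.

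Consider a block with gap lengths $\ell_1,\dots,\ell_m$. Put $V_1=V_{m+1}=0$ and
\begin{align*}
M_k&=\max_{u,w}\,[V_k(u)+\ell_k\varphi(u,w)], && 1\le k\le m,\\
V_{k+1}(w)&=\max_u\,[V_k(u)+\ell_k\varphi(u,w)]-M_k, && 1\le k<m .
\end{align*}
This is Bellman's recursion, normalized so that $\max V_k=0$. Therefore
\begin{gather}
\sum_{k=1}^mM_k=\max_{u_1,\dots,u_{m+1}}\sum_{k=1}^m\ell_k\varphi(u_k,u_{k+1}),\label{eq:bell1}\\
M_k=\max_{u,w}\,[\ell_k\varphi(u,w)+V_k(u)-V_{k+1}(w)].\label{eq:bell2}
\end{gather}
Moreover, $|M_k|\le\ell_k\|\varphi\|$ and $\|V_{k+1}\|\le2\ell_k\|\varphi\|$. For $k<m$, the function $V_{k+1}=:V[\ell_1,\dots,\ell_k]$ depends continuously on $\ell_1,\dots,\ell_k$ and is positively homogeneous of degree one in them.

If $J$ is the $k$th gap of its block, write $V_J=V_k$ and $M_J=M_k$. Distinguishing the position at which the block starts, we find $\mathbb E V_J(u)=|J|\,\psi_\varepsilon(h^\T(J),u)$, where
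\[
\psi_\varepsilon(h,u)=\sum_{i<0}\big(1-\kappa(r_i)\big)\,\kappa(r_{i+1})\cdots\kappa(r_0)\,V[h_i,\dots,h_{-1}](u).
\]
Each term is a difference of two cylinder functions depending continuously on $u$. It is bounded by $2\|\varphi\|(1-\varepsilon)^{|i|-1}\sup_r\kappa(r)/r$. It vanishes outside the compact subset of $\Omega_-\times U$ on which $r_0\in\operatorname{supp}\kappa$. So $\psi_\varepsilon$ is a corrector, and it does not depend on $\T$.

Let $J'$ be the right neighbour of $J$, and put $V_{J'}=0$ if there is none. The function $V_{k+1}$ in \eqref{eq:bell2} is always $V_{J'}$, since both vanish at a cut. The maximum of an expectation is at most the expectation of the maximum, so $|J|\,\Gamma_{\varphi,\psi_\varepsilon}(h^\T(J))\le\mathbb EM_J$. Thus
\begin{equation}
\label{eq:sumM}
\int_a^b\Gamma_{\varphi,\psi_\varepsilon}(h^\T(s))\,ds\le\mathbb E\Big[\,|\T|\max_u\varphi(u,u)+\sum_JM_J\Big].
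\end{equation}

For each outcome of the cuts we build a control. On each block we use a maximizer in \eqref{eq:bell1}. At a cut two values are proposed, and we keep the one proposed for the longer of the two gaps, breaking ties arbitrarily. This changes only the term of the other gap. Off the countable set of endpoints of gaps we use a maximizer of $\varphi(u,u)$. It follows that the bracket in \eqref{eq:sumM} is at most
\[
E_\T(\varphi)+2\|\varphi\|\sum_{\text{cuts }t}\min\{\mu(t),\nu(t)\}.
\]
By the choice of $\kappa$, $(1-\kappa(\mu/\nu))\min\{\mu,\nu\}\le\varepsilon(\mu+\nu)$. Since $\sum_t(\mu+\nu)\le2(b-a)$, taking expectations proves (ii).

(iii) Take $\psi=\psi_\varepsilon$, and let $\eta$ be the indicator of $I$. A pair $(J,J')$ contributes to $\int\eta B_u$ only if an endpoint of $I$ lies in the interior of $\overline{J\cup J'}$. There are at most four such pairs, so $|\int_IB_u|\le4\|\psi_\varepsilon\|\,\|\T\|$. By (ii),
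\[
0\le\inf_u\int_ID_u\le\inf_u\int_a^bD_u\le4\varepsilon\|\varphi\|(b-a).
\]
These two estimates give (iii).
\end{proof}

\begin{proposition}
\label{prop:H}
The map $P\mapsto H(P,\varphi)$ is weakly continuous on invariant laws, and $E_\T(\varphi)=(b-a)H(P_\T,\varphi)$. If $\T_n\to(P_t)$, then for every interval $I\subset[a,b]$
\[
E_{\T_n}(\varphi,I)\to\int_IH(P_t,\varphi)\,dt,
\]
uniformly for $\varphi$ in compact subsets of $C(U\times U)$.
\end{proposition}

\begin{proof}
Parts (i) and (ii) of Lemma~\ref{lem:corr} give the formula for $E_\T(\varphi)$. They also give
$\int\Gamma_{\varphi,\psi_\varepsilon}dP\le\int\Gamma_{\varphi,\psi}\,dP+4\varepsilon\|\varphi\|$
for every $\psi$ and every $P=P_\T$. By Lemma~\ref{lem:dense} this holds for all invariant $P$, so
\[
0\le\int\Gamma_{\varphi,\psi_\varepsilon}\,dP-H(P,\varphi)\le4\varepsilon\|\varphi\| .
\]
Thus $H(\cdot,\varphi)$ is a uniform limit of continuous functions. Now let $n\to\infty$ and then $\varepsilon\to0$ in part (iii). The convergence is uniform on compact sets because all the functionals are $|I|$-Lipschitz in $\varphi$.
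\end{proof}

Given a system and an invariant family, define
\begin{equation}
\label{eq:F}
\F(t,x)=\big\{v\in\R^d:\ p\cdot v\le H\big(P_t,\,p\cdot f(t,x,\cdot,\cdot)\big)\ \text{for all }p\in\R^d\big\}.
\end{equation}
The right side of the inequality is sublinear in $p$. Hence it is the support function of $\F(t,x)$, which is nonempty, compact and convex.

\begin{theorem}[Sufficiency]
\label{thm:suff}
If $\T_n\to(P_t)$, then for every system the sets $X(\T_n)$ converge to the set $X$ of absolutely continuous solutions of
\begin{equation}
\label{eq:incl}
\dot x(t)\in\F(t,x(t))\quad\text{a.e.},\qquad x(a)=\alpha .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exist}, \eqref{eq:bounds} and Gronwall's inequality, $X$ and the sets $X(\T_n)$ with $n$ large lie in one compact subset of $C([a,b],\R^d)$. It is therefore enough to prove that cluster points of trajectories belong to $X$, and that every $x\in X$ is a limit of trajectories. Let $M$ bound $|f|$ over a ball containing all these curves. For the curve $x$ under consideration, let $\omega$ be a modulus of continuity of $t\mapsto f(t,x(t),\cdot,\cdot)$.

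Suppose that $x_n\in X(\T_n)$ and $x_n\to x$ along a subsequence. Let $|p|=1$, $I=[c,c+\tau]$ and $\varphi=p\cdot f(c,x(c),\cdot,\cdot)$. By \eqref{eq:approx},
\[
p\cdot\big(x_n(c+\tau)-x_n(c)\big)\le E_{\T_n}(\varphi,I)+\tau\omega(\tau)+o(1).
\]
Proposition~\ref{prop:H} yields
\[
p\cdot\big(x(c+\tau)-x(c)\big)\le\int_IH\big(P_t,p\cdot f(t,x(t),\cdot,\cdot)\big)\,dt+2\tau\omega(\tau).
\]
Divide by $\tau$ and apply Lebesgue's differentiation theorem for a countable dense set of $p$. This shows that $x\in X$.

Now let $x\in X$. Divide $[a,b]$ into intervals $I_k=[c_k,c_{k+1}]$ of equal length $\tau$, and put
\[
d_k=x(c_{k+1})-x(c_k),\qquad
R_{n,k}=\Big\{\int_{I_k}f\big(c_k,x(c_k),u(s_-),u(s_+)\big)ds\Big\},
\]
where $u$ ranges over the controls on $\T_n$. By \eqref{eq:incl} and Proposition~\ref{prop:H}, the following holds for all large $n$. For every $k$ and every $p\in\R^d$ there is $v\in R_{n,k}$ with
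\[
p\cdot(d_k-v)\le|p|\,\tau\,(\omega(\tau)+\tau).
\]
Put $e_0=0$ and $e_{k+1}=e_k+d_k-v_k$, where $v_k$ is chosen in this way for $p=e_k$. We have $|d_k-v_k|\le2M\tau$ and $|e_k|\le2M(b-a)$. Expanding the square gives
\[
|e_{k+1}|^2\le|e_k|^2+C\tau(\omega(\tau)+\tau),
\]
with $C$ independent of $n$ and $\tau$. Hence $\max_k|e_k|^2\le C(b-a)(\omega(\tau)+\tau)$.

Let $u_n$ agree on $\T_n\cap[c_k,c_{k+1})$ with a control that produces $v_k$, and choose $u_n(b)$ arbitrarily. This gluing affects the integrands only within distance $\|\T_n\|$ of the points $c_k$. Therefore the curves
\[
\bar x_n(t)=\alpha+\int_a^tf\big(s,x(s),u_n(s_-),u_n(s_+)\big)\,ds
\]
satisfy $\limsup_n\|\bar x_n-x\|\le\epsilon(\tau)$, where $\epsilon(\tau)\to0$ as $\tau\to0$. By \eqref{eq:approx}, the trajectory $x_n$ of $u_n$ satisfies
\[
|x_n(t)-x(t)|\le\|\bar x_n-x\|+o(1)+2\Lambda\int_a^t|x_n-x|\,ds .
\]
Since $\tau$ can be taken arbitrarily small, Gronwall's inequality shows that the distance from $x$ to $X(\T_n)$ tends to zero.
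\end{proof}

\begin{remark}
\label{rem:constr}
Let $A_n$ and $A$ be the sets of endpoints $x(b)$ of $X(\T_n)$ and $X$. Boundary and isoperimetric conditions have the form $x(b)\in Z$ with $Z$ closed. Suppose that $A\cap Z\neq\emptyset$, and let $\varepsilon_n\to0$ exceed the Hausdorff distance between $A_n$ and $A$. Then
\[
\{z\in A_n:\operatorname{dist}(z,Z)\le\varepsilon_n\}\to A\cap Z .
\]
Indeed, each point of $A\cap Z$ is within $\varepsilon_n$ of the set on the left, and all cluster points lie in $A\cap Z$. With this tolerance, the minimal values of continuous endpoint costs converge, and so do the sets of attainable objective vectors.
\end{remark}

\begin{example}
\label{ex:three}
(a) For $\T_n=[a,b]$ we have $P_t=\delta_\zero$ and $H=\max_u\varphi(u,u)$. Theorem~\ref{thm:suff} is then the classical relaxation theorem. We call the closure of $X([a,b])$ the \emph{classical limit}.

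(b) Uniform grids converge to the point mass at the constant profile $1$. Here
\[
H=\inf_{\psi\in C(U)}\max_{u,w}\,[\varphi(u,w)+\psi(u)-\psi(w)].
\]

(c) In a Cantor set of measure zero no two gaps are adjacent. Its law is the point mass at the profile supported on $\{0\}$, and $H=\max_{u,w}\varphi(u,w)$. So both bounds in \eqref{eq:bounds} are attained.
\end{example}


\subsection{QUADRATIC DELTA-NABLA PROBLEMS}

We now show that no information in $(P_t)$ is redundant. A \emph{test problem} consists in minimizing
\begin{equation}
\label{eq:test}
\int_a^b(t-a)^l\,Q_\Delta(\xi^\sigma,z^\Delta)\,\Delta t+\int_a^b(t-a)^l\,Q_\nabla(\xi^\rho,z^\nabla)\,\nabla t .
\end{equation}
Here $l\ge0$ and $m\ge1$ are integers, $\xi$ and $v=z^\Delta$ take values in $[0,1]^m$, the endpoints are free, and $Q_\Delta,Q_\nabla$ are polynomials of degree at most two. By Remark~\ref{rem:embed} this is a system with control $(\xi,v)$. Its \emph{reduced integrand} is
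\[
q(\xi,\xi')=\min_{v\in[0,1]^m}\big[Q_\Delta(\xi',v)+Q_\nabla(\xi,v)\big].
\]
We put $\val(P,q)=-H(P,-q)$.

Each value of $v$ enters the term of at most one gap. So $E_\T(-Q_\Delta-Q_\nabla)=E_\T(-q)$ for every $\T$. By Lemma~\ref{lem:dense} and Proposition~\ref{prop:H}, the corresponding effective Hamiltonians agree as well. If $\T_n\to(P_t)$, Theorem~\ref{thm:suff} therefore shows that the optimal values of \eqref{eq:test} tend to
\begin{equation}
\label{eq:testlim}
\int_a^b(t-a)^l\val(P_t,q)\,dt .
\end{equation}

\begin{lemma}
\label{lem:inj}
An invariant law $P$ is determined by the numbers $\val(P,q)$, where $q$ ranges over the reduced integrands.
\end{lemma}

\begin{proof}
We may take $[a,b]=[0,1]$.

\emph{Step 1: the mass at $\zero$.} The function $q=-|\xi-\xi'|=\min_v(2v-1)(\xi'-\xi)$ is a reduced integrand with $m=1$. Alternating the values $0$ and $1$ along each chain gives $\val(P_\T,q)=P_\T(\{\zero\})-1$. By density and continuity the same formula holds for every invariant $P$. So $\lambda=P(\{\zero\})$ is determined. If $\lambda<1$ and $\tilde P$ is $P$ conditioned on $\Omega\setminus\{\zero\}$, then by \eqref{eq:cell}
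\[
H(P,\varphi)=\lambda\max_u\varphi(u,u)+(1-\lambda)H(\tilde P,\varphi).
\]
We may therefore assume that $P(\{\zero\})=0$.

\emph{Step 2: minimizers that compute products of ratios.} Let $\T$ be finite. Put $\theta=\mu/(\mu+\nu)$ and $\|\zeta\|_2^2=\sum_{t\in\T}(\mu+\nu)\zeta^2$. Consider the operators
\[
\mathsf A\zeta=\theta\zeta,\qquad\mathsf B\zeta=(1-\theta)\zeta,\qquad\mathsf C\zeta=\theta\zeta^\sigma .
\]
They preserve functions with values in $[0,1]$ and do not increase $\|\cdot\|_2$. For $\mathsf C$ this follows from $\sum(\mu+\nu)\theta^2(\zeta^\sigma)^2\le\sum\mu(\zeta^\sigma)^2=\sum\nu\zeta^2$.

Fix $O_1,\dots,O_m\in\{\mathsf A,\mathsf B,\mathsf C\}$, and let $\zeta_0=1$ and $\zeta_k=O_k\zeta_{k-1}$. With the convention $\xi_0=\xi_0'=1$, put
\[
q_k(\xi,\xi')=\begin{cases}
(\xi_k-\xi_{k-1})^2+(\xi_k')^2&\text{if }O_k=\mathsf A,\\
\xi_k^2+(\xi_k'-\xi_{k-1}')^2&\text{if }O_k=\mathsf B,\\
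(\xi_k-\xi_{k-1}')^2+(\xi_k')^2&\text{if }O_k=\mathsf C.
\end{cases}
\]
Then $0\le q_k\le2$. Since
\[
(\xi_k-\xi'_{k-1})^2=\min_{v_k\in[0,1]}\big[2(\xi_k-v_k)^2+2(v_k-\xi'_{k-1})^2\big],
\]
any positive combination of the $q_k$, plus a linear function of $\xi$, is a reduced integrand. Completing the square at each point of $\T$ gives
\begin{equation}
\label{eq:square}
\int_0^1q_k(\xi,\xi^\sigma)\,\Delta t=\|\xi_k-O_k\xi_{k-1}\|_2^2+\text{terms not involving }\xi_k .
\end{equation}

Call $\xi$ a \emph{$\tau$-minimizer} for $q$ if $\int q(\xi,\xi^\sigma)\Delta t$ is within $\tau$ of its minimum. We claim that for each $\delta>0$ there are $\tau>0$ and a positive combination $q$ of $q_1,\dots,q_m$, both independent of $\T$, such that
\begin{equation}
\label{eq:claim}
\|\xi_m-\zeta_m\|_2\le\delta\quad\text{for every $\tau$-minimizer $\xi$ for $q$.}
\end{equation}
For $m=0$ this is trivial. Suppose that $\bar q$ and $\bar\tau$ work for $m-1$ and $\delta/2$. Put
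\[
q=\bar q+\tfrac14\bar\tau q_m,\qquad\tau=\bar\tau\min\{1/2,\delta^2/16\},
\]
and let $\xi$ be a $\tau$-minimizer for $q$. Since $0\le q-\bar q\le\bar\tau/2$, its first $m-1$ components form a $\bar\tau$-minimizer for $\bar q$. Hence $\|O_m\xi_{m-1}-\zeta_m\|_2\le\delta/2$. Replacing $\xi_m$ by $O_m\xi_{m-1}$ and using \eqref{eq:square}, we get $\|\xi_m-O_m\xi_{m-1}\|_2^2\le4\tau/\bar\tau\le\delta^2/4$. This proves \eqref{eq:claim}.

Let $\hat\xi$ be a minimizer for $q$, and $\tilde\xi$ a minimizer for $q+\tau\xi_m$. Both are $\tau$-minimizers for $q$, and
\[
\int_0^1\tilde\xi_m\,\Delta t\le\frac{\val(P_\T,q+\tau\xi_m)-\val(P_\T,q)}{\tau}\le\int_0^1\hat\xi_m\,\Delta t .
\]
By \eqref{eq:claim} and the Cauchy--Schwarz inequality, this quotient is within $\delta$ of $\int_0^1\zeta_m\Delta t$.

\emph{Step 3: recovering $P$.} Let $j\ge0$ and let $n_0,\dots,n_j\ge1$ be integers. Starting from $1$, apply $\mathsf B\mathsf A^{n_k-1}\mathsf C$ for $k=j,j-1,\dots,0$. The result is
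\[
\zeta_m(t)=\prod_{k=0}^j\theta(\sigma^k(t))^{n_k}\big(1-\theta(\sigma^k(t))\big).
\]
Hence
\[
\int_0^1\zeta_m\,\Delta t=\int F\,dP_\T,\qquad F(h)=\prod_{k=0}^j\frac{r_k(h)^{n_k}}{(1+r_k(h))^{n_k+1}} .
\]
The function $F$ is a uniform limit of cylinder functions, so it is continuous. By Step~2, Lemma~\ref{lem:dense} and Proposition~\ref{prop:H},
\[
\Big|\int F\,dP-\frac{\val(P,q+\tau\xi_m)-\val(P,q)}{\tau}\Big|\le\delta .
\]
As $\delta$ is arbitrary, $\int F\,dP$ is determined.

In the variables $\theta_k=r_k/(1+r_k)$, these functions $F$ span the polynomial multiples of $\prod_k\theta_k(1-\theta_k)$, which are dense in $C_0((0,1)^{j+1})$. Thus $\int\chi(r_0,\dots,r_j)\,dP$ is determined for all $j\ge0$ and all $\chi\in C_c((0,\infty)^{j+1})$.

Finally, let $F$ be any function \eqref{eq:cyl} with $i<j$. By \eqref{eq:invk} with $k=-i-1$,
\[
\int F\,dP=\int h_k\,\chi(r_0,\dots,r_{j-i-1})\,dP .
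\]
Here $-1\le k\le j-i-1$, so on the support of $\chi$ the factor $h_k$ is a continuous function of the displayed ratios. Hence the integrals of all cylinder functions are determined, and so is $P$.
\end{proof}

\begin{theorem}[Classification of continuum limits]
\label{thm:main}
Let $\T_n$ be time scales with endpoints $a,b$ and $\|\T_n\|\to0$. The following are equivalent:
\begin{enumerate}
\item[(i)] the sets $X(\T_n)$ converge for every system in the sense of Definition~\ref{def:sys};
\item[(ii)] the optimal values of every test problem \eqref{eq:test} converge;
\item[(iii)] the profile measures $\pi_{\T_n}$ converge weakly.
\end{enumerate}
In that case $\T_n\to(P_t)$ for an invariant family, and the limit in (i) is the solution set of \eqref{eq:incl}. Every invariant family occurs. Two different families give different limit values for some test problem.
\end{theorem}

\begin{proof}
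By Theorems~\ref{thm:real} and~\ref{thm:suff}, (iii) implies (i) with the stated limit, and every family occurs. Clearly (i) implies (ii).

Suppose that two families $(P_t)$ and $(P_t')$ give the same numbers \eqref{eq:testlim}. A bounded function on $[a,b]$ is determined almost everywhere by its moments. So for almost all $t$ we have $\val(P_t,q)=\val(P'_t,q)$ for all $Q_\Delta,Q_\nabla$ with rational coefficients, and by continuity for all coefficients. Lemma~\ref{lem:inj} gives $P_t=P'_t$ almost everywhere, which proves the last assertion.

If (ii) holds, all convergent subsequences of $(\T_n)$ therefore have the same limit. By Theorem~\ref{thm:real}, (iii) follows.
\end{proof}

\begin{example}
No fixed number of consecutive gaps determines the limit. Let $N\ge1$, and let $1^N$ denote $N$ gaps of length one. Repeat each of the patterns
\[
(1^N,2,1^{N+2},2)\qquad\text{and}\qquad(1^{N+1},2,1^{N+1},2)
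\]
$n$ times and rescale to $[a,b]$. Any $N+1$ consecutive gaps include at most one long gap, so all strings of that length have the same limiting frequency in the two sequences. But only the first limit law charges profiles with $h_1=\dots=h_N=1/2$ and $h_{N+1}=1$. By Theorem~\ref{thm:main}, some test problem has different limit values along the two sequences.
\end{example}


\subsection{THE CLASSICAL LIMIT AND PARETO OPTIMALITY}
\label{sec:appl}

We first identify the systems whose Hamiltonian does not depend on how the time scale is refined.

\begin{corollary}
\label{cor:robust}
The number $H(P,p\cdot f(t,x,\cdot,\cdot))$ is independent of $P$ for all $t,x,p$ if and only if
\[
f(t,x,u,w)\in\operatorname{co}\{f(t,x,v,v):v\in U\}\qquad\text{for all }t,x,u,w .
\]
In that case $X(\T_n)$ tends to the classical limit whenever $\|\T_n\|\to0$.
\end{corollary}

\begin{proof}
The condition says that the two bounds in \eqref{eq:bounds} coincide for all $\varphi=p\cdot f(t,x,\cdot,\cdot)$. Both bounds are attained, by Example~\ref{ex:three}. For the last assertion, apply Theorems~\ref{thm:real} and~\ref{thm:suff} to subsequences.
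\end{proof}

The condition holds when $f$ depends on only one of $u$ and $w$. This covers the systems $x^\Delta=f(t,x,u)$ and $x^\nabla=f(t,x,u)$. It also covers the problems of Remark~\ref{rem:embed} in which $\xi$ is absent, so that the only control is a bounded velocity.

We call a system \emph{separated} if each of $f_\Delta$ and $f_\nabla$ depends on only one of its two control arguments. The system in the Introduction is of this kind. For separated systems $p\cdot f$ has the form $\varphi_1(u)+\varphi_2(w)$.

For $h\neq\zero$, the values of $\mu/(\mu+\nu)$ at the two ends of the central gap are
\[
\theta_-(h)=\frac1{1+h_{-1}},\qquad\theta_+(h)=\frac{h_1}{1+h_1}.
\]
Put $\theta_\pm(\zero)=1/2$, and let $\Theta_P$ be the average of the laws of $\theta_-$ and $\theta_+$ under $P$.

\begin{theorem}[Separated systems]
\label{thm:sep}
If $P$ is invariant and $\varphi(u,w)=\varphi_1(u)+\varphi_2(w)$, then
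\begin{equation}
\label{eq:sep}
H(P,\varphi)=2\int_0^1\max_{u\in U}\big[\theta\varphi_1(u)+(1-\theta)\varphi_2(u)\big]\,d\Theta_P(\theta).
\end{equation}
The laws $\Theta_P$ are exactly the probabilities on $[0,1]$ with mean $1/2$. If $\|\T_n\|\to0$, the following are equivalent:
\begin{enumerate}
\item[(a)] $X(\T_n)$ tends to the classical limit for every separated system;
\item[(b)] the minimum of $\int_a^b(y^\sigma)^2\Delta t+\int_a^b(y^\rho-3)^2\nabla t$ over Borel functions $y:\T_n\to[0,3]$ tends to $\frac92(b-a)$;
\item[(c)] $\sum_{t\in\T_n}|\mu(t)-\nu(t)|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:invk} with $k=1$ and $F=h_{-1}/(1+h_{-1})$, we have $\int\theta_+dP=\int(1-\theta_-)dP$. So $\Theta_P$ has mean $1/2$. If $\Phi\in C([0,1])$ vanishes at $0$ and $1$, then $\Phi\circ\theta_\pm$ are continuous on $\Omega$. Every continuous $\Phi$ is such a function plus an affine one. Hence $P\mapsto\Theta_P$ is weakly continuous on invariant laws.

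For $P=P_\T$, both sides of \eqref{eq:sep}, multiplied by $b-a$, equal
\[
|\T|\max_u[\varphi_1(u)+\varphi_2(u)]+\sum_{t\in\T}\max_u[\mu(t)\varphi_1(u)+\nu(t)\varphi_2(u)].
\]
Lemma~\ref{lem:dense} and continuity give \eqref{eq:sep} in general.

Let $\Theta$ have mean $1/2$. Take independent variables $\vartheta_k$ with law $2(1-\theta)\,d\Theta$ for $k\ge1$ and law $2\theta\,d\Theta$ for $k\le0$. Let $P$ be the law of the profile
\[
h_j=\prod_{k=1}^j\frac{\vartheta_k}{1-\vartheta_k}\quad(j\ge0),\qquad
h_j=\prod_{k=j+1}^0\frac{1-\vartheta_k}{\vartheta_k}\quad(j<0).
\]
Weighting by $h_1$ turns the law of $\vartheta_1$ into $2\theta\,d\Theta$ restricted to $\theta<1$. This is the law of $\vartheta_0$ restricted to the event $h_{-1}>0$. So $P$ is invariant. Since $\theta_-=\vartheta_0$ and $\theta_+=\vartheta_1$, we have $\Theta_P=\Theta$.

Clearly (a) implies (b). Minimizing at each point, we find that the minimum in (b) is
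\begin{equation}
\label{eq:exact}
\frac92|\T_n|+9\sum\frac{\mu\nu}{\mu+\nu}=\frac92(b-a)-\frac94\sum\frac{(\mu-\nu)^2}{\mu+\nu},
\end{equation}
where the sums run over the endpoints of gaps. Let $D_n$ be the sum in (c). The last sum in \eqref{eq:exact} lies between $D_n^2/(2(b-a))$ and $D_n$. So (b) and (c) are equivalent.

Finally, $\int|2\theta-1|\,d\Theta_{P_{\T_n}}=D_n/(2(b-a))$. Suppose that (c) holds and that a subsequence converges to $(P_t)$. Along it, $P_{\T_n}$ tends to the mean of the $P_t$. Hence $\Theta_{P_t}=\delta_{1/2}$ almost everywhere, and \eqref{eq:sep} gives the classical Hamiltonian. Theorems~\ref{thm:real} and~\ref{thm:suff} now yield (a).
\end{proof}

The integrand in \eqref{eq:sep} is convex in $\theta$. So making $\Theta_P$ larger in the convex order can only enlarge the attainable set of a separated system. This is the order of [\citet{Blackwell}], applied to the pair formed by the delta and nabla measures.

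For systems affine in the state, Pareto optimality in the limit has a complete description, with no convexity assumption in the control. We minimize the first $m$ components of $x(b)$. A trajectory is \emph{weakly Pareto optimal} if no other trajectory makes all of them strictly smaller.

\begin{corollary}[Necessary and sufficient Pareto conditions]
\label{cor:pareto}
Let $f=A(t)x+g(t,u,w)$, and let the right endpoint be free. A solution $\hat x$ of \eqref{eq:incl} is weakly Pareto optimal if and only if there is $\gamma\in[0,\infty)^m\setminus\{0\}$ such that the solution of $\dot p=-A^{\top}p$, $p(b)=-(\gamma,0)$, satisfies
\[
p(t)\cdot\big(\dot{\hat x}(t)-A(t)\hat x(t)\big)=H\big(P_t,\,p(t)\cdot g(t,\cdot,\cdot)\big)\quad\text{a.e.}
\]
\end{corollary}

\begin{proof}
We have $\F(t,x)=A(t)x+\F(t,0)$, so $X$ is convex. By separation, $\hat x$ is weakly Pareto optimal if and only if it maximizes $p(b)\cdot x(b)$ for some such $\gamma$. Now $p(b)\cdot x(b)=p(a)\cdot\alpha+\int_a^bp\cdot v\,dt$, where $v=\dot x-Ax$ is an arbitrary measurable selection of $\F(t,0)$. By measurable selection, the integral is maximal exactly when $v(t)$ maximizes $p(t)\cdot v$ over $\F(t,0)$ almost everywhere.
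\end{proof}

\begin{example}
The last example of [\citet{GMT}] is the bi-objective problem
\[
\mathcal L_\Delta(y)=\int_a^b(y^\sigma)^2\,\Delta t,\qquad\mathcal L_\nabla(y)=\int_a^b(y^\rho-3)^2\,\nabla t
\]
on $\{0,1,2\}$, with zero boundary values. Consider it on $\T_n\to(P_t)$, with $y\in[0,3]$ as the control. The boundary values affect the objectives by at most $9\|\T_n\|$. The limit set of objective vectors is convex. By \eqref{eq:sep}, for $\gamma\in(0,1)$ the minimum of $\gamma\mathcal L_\Delta+(1-\gamma)\mathcal L_\nabla$ tends to
\[
18\gamma(1-\gamma)\int_a^b\!\!\int_0^1\frac{\theta(1-\theta)}{\gamma(1-\theta)+(1-\gamma)\theta}\,d\Theta_{P_t}(\theta)\,dt .
\]
At a point where $\mu/(\mu+\nu)=\theta$, the optimal value of the control is
\[
y=\frac{3(1-\gamma)\theta}{\gamma(1-\theta)+(1-\gamma)\theta}.
\]
For $\theta=1/2$ we recover the solution $y=3-3\gamma$ of [\citet{GMT}].

On uniform grids the minimum of $\mathcal L_\Delta+\mathcal L_\nabla$ tends to $\frac92(b-a)$. On Cantor sets of measure zero it tends to $0$, and the limit Pareto front is the single point $(0,0)$.

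Finally, let $\T_n$ consist of $a$, $b$ and $n$ independent uniform points. The gaps are distributed as normalized independent standard exponential variables $Y_k$, and $\mathbb E[Y_1Y_2/(Y_1+Y_2)]=1/3$. By \eqref{eq:exact} and the law of large numbers, the minimum tends in probability to $3(b-a)$. So under random sampling the optimal cost tends to two thirds of its classical value.
\end{example}


\end{document}
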